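\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\LQR}{\mathrm{LQR}}
\newcommand{\Jlo}{\underline{J}_\alpha}
\newcommand{\Jup}{\overline{J}_\alpha}
\newcommand{\Jopt}{J^*_\alpha}
\newcommand{\Jlqr}{J^{\LQR}_\alpha}
\newcommand{\Jvi}{J^{\mathrm{VI}}_\alpha}
\newcommand{\Jcl}{\hat{J}_\alpha}

\begin{document}

\title{Risk Aversion Saves at Most One Quarter\\ in a CVaR-LQ Problem with Moment Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a risk-averse controller can gain over the linear-quadratic regulator (LQR) in the finite-horizon problem of Chapman and Lessard. In this problem, the state is observed, and the disturbances are independent with zero mean and bounded covariance. We prove that no causal policy lowers the worst-case Conditional Value-at-Risk (CVaR) of the LQR cost by more than one quarter, in any dimension and over any horizon. For tail levels $\alpha\le(5-\sqrt5)/10\approx0.276$, the supremum of the relative saving is exactly $(1-\alpha)^2/(1+\sqrt{1-\alpha+\alpha^2})^2$. The one-quarter limit extends to every law-invariant coherent risk measure in Kusuoka form. We also show that the Riccati-like bound of Chapman and Lessard, with its best tuning matrix, exceeds the optimal value by a worst-case factor of $(1+o(1))N\min\{n,N\}$ as the horizon $N$ grows, where $n$ is the state dimension.
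\end{abstract}
\begin{IEEEkeywords}
Stochastic optimal control, Conditional Value-at-Risk, Linear systems, Performance limits
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} linear-quadratic regulator minimizes the mean of a quadratic cost and takes no account of its tail. Risk-averse control replaces the mean with a criterion that gives more weight to bad outcomes, such as exponential utility \cite{whittle} or \emph{Conditional Value-at-Risk} (CVaR) \cite{ru}. The latter averages the worst fraction $\alpha$ of the outcomes. It is easy to interpret but expensive to optimize, since dynamic programming requires an additional state variable \cite{bo}.

Chapman and Lessard \cite{cl} posed a CVaR-LQ problem in which only the mean and a covariance bound of the disturbances are known. They proposed a value iteration on the augmented state space and bounded its value functions through a Riccati-like recursion, which depends on a matrix $L>0$ and yields a risk-averse controller. They left open how tight this bound is and how $L$ should be related to the covariance bound $\Sigma$. Behind these questions lies a more basic one: how much can \emph{any} controller improve on the LQR in their problem?

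Earlier work answers this question in a special case. When two moments are known, the worst-case CVaR of a quadratic function is the value of a semidefinite program \cite{zkr}, a fact that has been applied to constrained control \cite{vanparys}. Kishida and Cetinkaya \cite{kc} showed that the LQR gain is the best linear gain for the worst-case CVaR of the \emph{stationary} cost. In that setting, the state has zero mean, and the worst-case CVaR is the expected cost divided by $\alpha$. This identity fails when the initial state is nonzero, and the LQR can then be suboptimal. Other studies bound the loss caused by not knowing the disturbance distribution, for linear policies \cite{rw,mb}. For nested risk measures and a known distribution, Sopasakis and Vlahakis \cite{sv} obtain additive suboptimality bounds that depend on the system and the horizon. We are not aware of an earlier constant-factor guarantee for the problem in \cite{cl}.

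Here, we show that the LQR, which uses neither $\alpha$ nor $\Sigma$, is always within a factor $4/3$ of optimal. We first bound its worst-case CVaR from above (Theorem~\ref{thm:upper}). Our main result is a lower bound for all causal policies, including nonlinear and randomized policies that are told the disturbance distribution (Theorem~\ref{thm:main}). For $\alpha\le(5-\sqrt5)/10$, a scalar example shows that the resulting constant is exact, and a second example shows that no design that ignores $\Sigma$ has a better constant (Theorem~\ref{thm:sharp}). For larger $\alpha$, we prove that the saving is below $14.6\%$, but we do not find its exact supremum. We then extend the factor $4/3$ to other risk measures (Theorem~\ref{thm:coherent}). Lastly, we determine the worst-case gap of the Riccati-like bound to leading order in the horizon (Theorem~\ref{thm:gap}).

\section{A CVaR-LQ Problem with Moment Ambiguity}
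\subsection{Notation}
Inequalities between symmetric matrices refer to the semidefinite order. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $a^+:=\max(a,0)$. For a random variable $Y\ge0$ and $\alpha\in(0,1]$,
\begin{equation}\label{eq:cvar}
\CVaR_\alpha(Y):=\inf_{s\in\R}\Big(s+\tfrac1\alpha E(Y-s)^+\Big).
\end{equation}
The infimum may be restricted to $s\ge0$, and it is infinite if $E(Y)$ is. Since $Y1_D\le s1_D+(Y-s)^+$,
\begin{equation}\label{eq:event}
\alpha\CVaR_\alpha(Y)\ge E(Y1_D)\quad\text{for every event $D$ of probability $\alpha$.}
\end{equation}
The LQR is optimal when $\alpha=1$. Except in Section~\ref{sec:coherent}, we therefore fix $\alpha\in(0,1)$ and set $\kappa:=1-\alpha$.

\subsection{System Model}
The state $X_t\in\R^n$, the input $U_t\in\R^m$, and the cumulative cost $Z$ satisfy
\begin{equation*}
X_{t+1}=AX_t+BU_t+W_t,\qquad X_0=x,\qquad Z:=X_N^\top Q_fX_N+\sum_{t=0}^{N-1}c(X_t,U_t),
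\end{equation*}
where $c(x,u):=x^\top Qx+u^\top Ru$ and $Q,R,Q_f>0$. There are no constraints on the state or the input, and no assumptions on $(A,B)$.

\begin{definition}[Disturbance Strategies $\Gamma$]
Given $\Sigma>0$, let $\mathcal P_W$ contain the distributions on $\R^n$ whose mean is zero and whose covariance is at most $\Sigma$. Under a strategy $\gamma\in\Gamma:=\mathcal P_W^N$, the disturbances $W_0,\dots,W_{N-1}$ are independent, with the distributions listed in $\gamma$.
\end{definition}

\begin{definition}[Causal Policies $\Pi_c$]
Under $\pi\in\Pi_c$, the input $U_t$ is a Borel function of $W_0,\dots,W_{t-1}$ and of a random seed that is independent of the disturbances. We write $Z^{\pi,\gamma}$ for the resulting cost.
\end{definition}

An \emph{instance} is a choice of $(A,B,Q,R,Q_f,\Sigma,x)$ and $N$. We omit the dependence of optimal values on $x$.

\subsection{The Optimal Value and Two Benchmarks}
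A policy $\pi$ in \cite{cl} acts on the augmented state $(X_t,S_t)$, where $S_0=s$ and $S_{t+1}=S_t-c(X_t,U_t)$. Each choice of $s$ turns $\pi$ into a causal policy $\pi_s$. The optimal value in \cite{cl} is
\begin{equation*}
\Jopt:=\inf_\pi\,\sup_{\gamma\in\Gamma}\,\inf_{s\in\R}\Big(s+\tfrac1\alpha E(Z^{\pi_s,\gamma}-s)^+\Big),
\end{equation*}
where the innermost infimum is replaced by $+\infty$ if the expected cost is infinite for some $s$.

For $Y>0$, define the Riccati map $\mathcal R(Y):=Q+A^\top(Y^{-1}+BR^{-1}B^\top)^{-1}A$. The LQR is the policy $U_t=K_tX_t$, where
\begin{equation*}
P_N:=Q_f,\qquad P_t:=\mathcal R(P_{t+1}),\qquad \Lambda_t:=R+B^\top P_{t+1}B,\qquad K_t:=-\Lambda_t^{-1}B^\top P_{t+1}A.
\end{equation*}
The definitions imply that
\begin{equation}\label{eq:chain}
\Jlo:=\sup_{\gamma\in\Gamma}\inf_{\pi\in\Pi_c}\CVaR_\alpha(Z^{\pi,\gamma})
\;\le\;\Jopt\;\le\;
\sup_{\gamma\in\Gamma}\CVaR_\alpha(Z^{\LQR,\gamma})=:\Jlqr.
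\end{equation}
In $\Jlo$, the controller is told $\gamma$ before it chooses a policy. Our lower bounds apply to $\Jlo$, and our upper bounds on $\Jopt$ use policies that ignore $S_t$. Hence, the results also hold if $\Jopt$ is replaced by $\inf_{\pi\in\Pi_c}\sup_{\gamma\in\Gamma}\CVaR_\alpha(Z^{\pi,\gamma})$.

\subsection{The Bounds of Chapman and Lessard}
The value iteration in \cite[Alg.~1]{cl} starts from $V_N(x,s):=(x^\top Q_fx-s)^+$ and sets
\begin{equation*}
V_t(x,s):=\inf_{u\in\R^m}\sup_{\nu\in\mathcal P_W}\int V_{t+1}\big(Ax+Bu+w,\,s-c(x,u)\big)\,\nu(\mathrm dw).
\end{equation*}
By induction, as in \cite[Lemma~2]{cl}, each $V_t$ is nonnegative, convex, and non-increasing in $s$. The choice $u=0$ shows that $V_t(x,s)=O(1+|x|^2+|s|)$. Thus, $V_t$ is continuous, and the integrals exist.

For $L>0$, the recursion in \cite[Th.~3]{cl} is $P^L_N:=Q_f$ and
\begin{equation}\label{eq:clrec}
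P^L_{t-1}:=Q+A^\top\big((P^L_t)^{-1}+BR^{-1}B^\top-(P^L_t+L)^{-1}\big)^{-1}A
=\mathcal R\big(P^L_t+P^L_tL^{-1}P^L_t\big),
\end{equation}
where the second form follows from the Woodbury identity. That theorem states that
\[
V_0(x,s)\le(x^\top P_0^Lx-s)^++\sum_{t=1}^N\tr\big(\Sigma(P^L_t+L)\big).
\]
Optimizing over $s$ and $L$ gives
\begin{equation}\label{eq:clbound}
\Jvi:=\inf_{s\in\R}\Big(s+\tfrac1\alpha V_0(x,s)\Big)\;\le\;
\Jcl:=\inf_{L>0}\Big(x^\top P^L_0x+\frac1\alpha\sum_{t=1}^N\tr\big(\Sigma(P^L_t+L)\big)\Big).
\end{equation}

\subsection{Orthogonal Coordinates for the Cumulative Cost}
Define the normalized disturbances $\xi_t:=\Sigma^{-1/2}W_t$ and the normalized deviations from the LQR, $e_t:=\Lambda_t^{1/2}(U_t-K_tX_t)$. Stack them into vectors $\xi$ and $e$. Let $z$ be the stack of the vectors $Q^{1/2}X_t$ and $R^{1/2}U_t$ for $t<N$, followed by $Q_f^{1/2}X_N$. Then, $Z=|z|^2$, and $z$ is linear in $(x,\xi,e)$. We write
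\begin{equation*}
z=h+G\xi+Fe=h+\sum_{t=0}^{N-1}(G_t\xi_t+F_te_t),
\end{equation*}
where $h$ is linear in $x$. The LQR cost is $|h+G\xi|^2$. The next lemma restates the classical completion of squares.

\begin{lemma}[Orthogonality]\label{lem:orth}
We have $F^\top F=I$, $F^\top h=0$, and $F_j^\top G_t=0$ whenever $j>t$. In addition,
\begin{equation*}
|h|^2=x^\top P_0x,\qquad v:=\|G\|_F^2=\sum_{t=1}^N\tr(\Sigma P_t).
\end{equation*}
If $\pi\in\Pi_c$, $\gamma\in\Gamma$, and $E(Z)<\infty$, then $E(Z)=|h|^2+E|G\xi|^2+E|e|^2$.
\end{lemma}
\begin{proof}
For all $x_t$ and $u_t$,
\[
c(x_t,u_t)+(Ax_t+Bu_t)^\top P_{t+1}(Ax_t+Bu_t)=x_t^\top P_tx_t+|e_t|^2.
\]
When $\xi=0$, summing over $t$ gives $|h+Fe|^2=x^\top P_0x+|e|^2$ for all $e$. Next, let $x=0$, let $\xi_t$ be the only nonzero disturbance, and let $e_0=\dots=e_t=0$. Summing from time $t+1$ gives
\[
\Big|G_t\xi_t+\sum_{j>t}F_je_j\Big|^2=\xi_t^\top\Sigma^{1/2}P_{t+1}\Sigma^{1/2}\xi_t+\sum_{j>t}|e_j|^2.
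\]
Comparing coefficients in these two identities proves the algebraic claims. If $E(Z)<\infty$, then $e=F^\top(z-G\xi)$ is square integrable. Each cross term $E(e_j^\top F_j^\top G_t\xi_t)$ vanishes: by orthogonality if $j>t$, and by the independence of $e_j$ and $\xi_t$ if $j\le t$.
\end{proof}

\section{Upper Bound for the LQR and the Value Iteration}
Let $\xi^\circ$ minimize the LQR cost $|h+G\xi|^2$ over the ball $|\xi|^2\le\alpha/\kappa$, and define
\begin{equation}\label{eq:Jup}
Z^\circ:=|h+G\xi^\circ|^2,\qquad \Jup:=\tfrac1\alpha\big(|h|^2+v-\kappa Z^\circ\big).
\end{equation}
This formula removes from the mean cost the contribution of the best fraction $\kappa$ of the outcomes. We justify it with a quadratic majorant, a standard device for moment problems \cite{scarf}. Our majorant is an explicit feasible point of the semidefinite program in \cite{zkr}.

\begin{theorem}[Upper Bound]\label{thm:upper}
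For every instance, $\Jlqr\le\Jup$ and $\Jvi\le\Jup$.
\end{theorem}
\begin{proof}
The optimality conditions for $\xi^\circ$ provide $\omega\ge0$ such that $G^\top(h+G\xi^\circ)=-\omega\xi^\circ$, with $|\xi^\circ|^2=\alpha/\kappa$ if $\omega>0$. Let $\ell(\xi):=(\xi^\circ)^\top(\xi^\circ-\xi)$. Then,
\begin{equation}\label{eq:expand}
|h+G\xi|^2=Z^\circ+2\omega\ell(\xi)+|G(\xi-\xi^\circ)|^2.
\end{equation}
Set $s^\circ:=Z^\circ+\omega/\kappa$. Since $2\ell\le1/\kappa+\kappa\ell^2$,
\begin{equation*}
\big(|h+G\xi|^2-s^\circ\big)^+\le\Psi(\xi):=\omega\kappa\,\ell(\xi)^2+|G(\xi-\xi^\circ)|^2.
\end{equation*}
Let $\Psi_t(\xi_0,\dots,\xi_{t-1})$ be the mean of $\Psi$ when the remaining blocks of $\xi$ are independent standard Gaussian vectors. In particular,
\[
\Psi_0=\omega\kappa\big(|\xi^\circ|^4+|\xi^\circ|^2\big)+|G\xi^\circ|^2+v=\omega\alpha/\kappa+|G\xi^\circ|^2+v.
\]
At $\xi=0$, \eqref{eq:expand} reads $|h|^2=Z^\circ+2\omega\alpha/\kappa+|G\xi^\circ|^2$. It follows that $s^\circ+\Psi_0/\alpha=\Jup$.

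The function $\Psi_{t+1}$ is a convex quadratic in $\xi_t$. Its mean is therefore at most $\Psi_t$ whenever $\xi_t$ has zero mean and covariance at most $I$. Consequently, $E(\Psi(\xi))\le\Psi_0$ for every $\gamma\in\Gamma$, and taking $s=s^\circ$ in \eqref{eq:cvar} gives $\Jlqr\le\Jup$.

Now let $(x_t,s_t)$ be the augmented state that the LQR reaches from $(x,s^\circ)$ under given values $\xi_0,\dots,\xi_{t-1}$. We have $V_N(x_N,s_N)\le\Psi_N$. By choosing $u=K_tx_t$ in the value iteration, backward induction gives $V_t(x_t,s_t)\le\Psi_t$ for all $t$. Hence, $\Jvi\le s^\circ+\Psi_0/\alpha=\Jup$.
\end{proof}

\begin{remark}[Computing $\Jup$]
For $\omega>0$, set $H^\omega_N:=Q_f$ and
\[
H^\omega_t:=Q+K_t^\top RK_t+(A+BK_t)^\top\big((H^\omega_{t+1})^{-1}+\Sigma/\omega\big)^{-1}(A+BK_t).
\]
Dynamic programming gives $x^\top H_0^\omega x=\min_\xi(|h+G\xi|^2+\omega|\xi|^2)$. By Lagrangian duality,
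\[
\Jup=\tfrac1\alpha\big(x^\top P_0x+v\big)+\inf_{\omega>0}\big(\omega-\tfrac\kappa\alpha\,x^\top H_0^\omega x\big).
\]
Thus, $\Jup$ is obtained from Riccati recursions and a convex search over one scalar.
\end{remark}

\section{Lower Bound for All Causal Policies}
The function $\tau\mapsto(1-2\tau)/(1-\tau^2)$ decreases strictly from $1$ to $0$ on $[0,\frac12]$. It takes the value $\alpha$ at
\begin{equation}\label{eq:tau}
\tau_\alpha:=\frac{1-\alpha}{1+\sqrt{1-\alpha+\alpha^2}}.
\end{equation}
Define
\[
\alpha_*:=\frac{5-\sqrt5}{10}\approx0.276,\qquad \tau_*:=\tau_{\alpha_*}=\frac{3-\sqrt5}{2}\approx0.382,
\]
and note that $(1-\tau_*)^2=\tau_*$.

\begin{theorem}[Limit on the Saving]\label{thm:main}
Let $\tau:=\tau_\alpha$ if $\alpha\le\alpha_*$, and let $\tau:=\tau_*$ otherwise. For every instance,
\begin{equation*}
(1-\tau^2)\,\Jup\;\le\;\Jlo\;\le\;\Jopt\;\le\;\Jlqr\;\le\;\Jup.
\end{equation*}
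In particular, $\Jlqr\le\frac43\Jopt$ and $\Jvi\le\frac43\Jopt$.
\end{theorem}

The proof rests on two lemmas. The first constructs disturbances that usually follow a prescribed path and spend the rest of their covariance on rare shocks.

\begin{lemma}[A Family of Lower Bounds]\label{lem:shock}
For every $\bar\xi\in\R^{Nn}$ with $|\bar\xi|^2<\alpha$,
\begin{equation}\label{eq:shock}
\alpha\Jlo\;\ge\;|h|^2+v-\kappa|h+G\bar\xi|^2-\kappa^2\sum_{j=0}^{N-1}\frac{|F_j^\top G\bar\xi|^2}{\alpha-\sum_{t<j}|\bar\xi_t|^2}.
\end{equation}
In particular, $\Jlo\ge|h|^2+v/\alpha$.
\end{lemma}
\begin{proof}
Choose numbers $o_t>|\bar\xi_t|^2$ with $\sum_to_t<\alpha$. Independently for each $t$, declare step $t$ to be \emph{calm} with probability $1/(1+o_t)$. At a calm step, set $\xi_t=\bar\xi_t$. Otherwise, draw $\xi_t$ from the Gaussian distribution with
\[
\text{mean}\ \ -\bar\xi_t/o_t\qquad\text{and covariance}\ \ (1+1/o_t)\big(I-\bar\xi_t\bar\xi_t^\top/o_t\big)>0.
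\]
Then, $E(\xi_t)=0$ and $E(\xi_t\xi_t^\top)=I$. We have thus defined a strategy in $\Gamma$ with $E|G\xi|^2=v$.

Let $D_j$ be the event that all steps before $j$ are calm. Its probability satisfies
\[
q_j:=\prod_{t<j}(1+o_t)^{-1}\ge1-\sum_{t<j}o_t>\kappa.
\]
By using an additional independent coin, choose an event $D\subseteq D_N$ of probability $\kappa$.

Fix $\pi\in\Pi_c$. We may assume that $E(Z)<\infty$. On $D_j$, causality implies that $e_j=\bar e_j$, where $\bar e_j$ is a function of the seed alone. The seed is independent of $D_j$ and of $D$. By Lemma~\ref{lem:orth},
\begin{align*}
E(Z)&\ge|h|^2+v+\sum_jq_jE|\bar e_j|^2,\\
E(Z1_D)&=\kappa|h+G\bar\xi|^2+\kappa\sum_jE\big(|\bar e_j|^2+2\bar e_j^\top F_j^\top G\bar\xi\big).
\end{align*}
Applying \eqref{eq:event} to the complement of $D$ gives
\[
\alpha\CVaR_\alpha(Z)\ge|h|^2+v-\kappa|h+G\bar\xi|^2+\sum_jE\big((q_j-\kappa)|\bar e_j|^2-2\kappa\,\bar e_j^\top F_j^\top G\bar\xi\big).
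\]
The $j$th summand is at least $-\kappa^2|F_j^\top G\bar\xi|^2/(q_j-\kappa)$, and $q_j-\kappa\ge\alpha-\sum_{t<j}o_t$. The resulting bound does not depend on $\pi$. Letting $o_t\downarrow|\bar\xi_t|^2$ proves \eqref{eq:shock}. The last claim is the case $\bar\xi=0$.
\end{proof}

We apply Lemma~\ref{lem:shock} to a scaled copy of $\xi^\circ$. The denominators in \eqref{eq:shock} shrink over time, which favors late inputs. However, the numerator at time $j$ involves only the part of the path that has not yet occurred. The next lemma balances these two effects and removes the dependence on $N$.

\begin{lemma}[Horizon-Free Comparison]\label{lem:compare}
Define
\[
y:=-\sqrt{\kappa/\alpha}\;G\xi^\circ,\qquad \bar h:=\sqrt\alpha\,h,\qquad \bar y:=\sqrt\kappa\,(I-FF^\top)y,\qquad \Delta:=v-|y|^2.
\]
Then, $\Delta\ge0$, $|\bar y|^2\le\kappa|y|^2$, and for every $\lambda\in[0,\sqrt\kappa]$,
\begin{align}
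\alpha\Jup&=|\bar h|^2+2\bar h^\top\bar y+\kappa|y|^2+\Delta,\label{eq:up}\\
\alpha\Jlo&\ge|\bar h+\lambda\bar y|^2+(1-\lambda^2)|y|^2+(1-\lambda^4)\Delta.\label{eq:lo}
\end{align}
\end{lemma}
\begin{proof}
Since $F^\top h=0$, for every $\lambda$ we have
\begin{equation}\label{eq:path}
|h|^2+v-\kappa|h+\lambda G\xi^\circ|^2=|\bar h|^2+2\lambda\bar h^\top\bar y+(1-\alpha\lambda^2)|y|^2+\Delta.
\end{equation}
The case $\lambda=1$ is \eqref{eq:up}.

Write $y=Gb$, where $b:=-\sqrt{\kappa/\alpha}\,\xi^\circ$ satisfies $|b|\le1$. Define
\[
p_j:=\sum_{t<j}|b_t|^2,\qquad y_j:=F_j^\top y,\qquad v_j:=\|F_j^\top G\|_F^2.
\]
By Lemma~\ref{lem:orth}, $y_j=\sum_{t\ge j}F_j^\top G_tb_t$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:causal}
|y_j|^2\le(1-p_j)v_j.
\end{equation}
Similarly, $|(I-FF^\top)y|^2\le\|(I-FF^\top)G\|_F^2=v-\sum_jv_j$. Since $FF^\top$ is an orthogonal projection, it follows that
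\begin{equation}\label{eq:budget}
\kappa\sum_j|y_j|^2=\kappa|y|^2-|\bar y|^2,\qquad 0\le\sum_jp_jv_j\le\sum_j\big(v_j-|y_j|^2\big)\le\Delta.
\end{equation}

Let $\lambda^2<\kappa$, so that $\bar\xi:=\lambda\xi^\circ$ is admissible in Lemma~\ref{lem:shock}. The last term subtracted in \eqref{eq:shock} is
\begin{align*}
\sum_j\frac{\kappa\lambda^2|y_j|^2}{1-\lambda^2p_j/\kappa}
&=\kappa\lambda^2\sum_j|y_j|^2+\lambda^4\sum_j\frac{p_j|y_j|^2}{1-\lambda^2p_j/\kappa}\\
&\le\kappa\lambda^2\sum_j|y_j|^2+\lambda^4\sum_jp_jv_j
\;\le\;\lambda^2\big(\kappa|y|^2-|\bar y|^2\big)+\lambda^4\Delta.
\end{align*}
The first inequality uses \eqref{eq:causal} and $\lambda^2<\kappa$, and the second uses \eqref{eq:budget}. Subtracting this bound from \eqref{eq:path} proves \eqref{eq:lo}. The endpoint $\lambda=\sqrt\kappa$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In view of \eqref{eq:chain}, Theorem~\ref{thm:upper}, and $\tau<\frac12$, it suffices to prove that $\Jlo\ge\beta\Jup$, where $\beta:=1-\tau^2$. By Lemma~\ref{lem:compare}, for $\lambda\in[0,\sqrt\kappa]$,
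\begin{equation}\label{eq:diff}
\alpha\big(\Jlo-\beta\Jup\big)\ge\tau^2|\bar h|^2-2(\beta-\lambda)\bar h^\top\bar y+\lambda^2|\bar y|^2+(1-\lambda^2-\beta\kappa)|y|^2+(\tau^2-\lambda^4)\Delta.
\end{equation}

First, suppose that $\kappa\ge\tau_*$. This case includes all $\alpha\le\alpha_*$. Take $\lambda:=1-\tau$. Since $\tau\ge\tau_*$,
\[
\lambda^2\le(1-\tau_*)^2=\tau_*\le\min\{\tau,\kappa\}.
\]
Hence, $\lambda$ is admissible and $\tau^2\ge\lambda^4$. Because $\beta-\lambda=\lambda\tau$, the right side of \eqref{eq:diff} equals
\[
|\tau\bar h-\lambda\bar y|^2+\big(\alpha(1-\tau^2)-(1-2\tau)\big)|y|^2+(\tau^2-\lambda^4)\Delta.
\]
The middle coefficient is nonnegative because $\tau\ge\tau_\alpha$. Thus, all three terms are nonnegative.

Now suppose that $\kappa<\tau_*$. Then, $\alpha>0.61$, $\tau=\tau_*$, and $\sqrt\kappa<\beta<0.86$. Take $\lambda:=\sqrt\kappa$. The coefficient of $\Delta$ in \eqref{eq:diff} is positive, and the coefficient of $|y|^2$ is at least $1-2\kappa>0$. Since $|y|^2\ge|\bar y|^2/\kappa$, the right side of \eqref{eq:diff} is at least
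\[
\tau_*^2|\bar h|^2-2(\beta-\sqrt\kappa)\,\bar h^\top\bar y+(\alpha^2/\kappa)|\bar y|^2.
\]
This quadratic form is nonnegative because $0\le\sqrt\kappa(\beta-\sqrt\kappa)\le\beta^2/4<0.19<\tau_*\alpha$.
\end{proof}

\section{Examples That Match the Lower Bound}
\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\alpha\in(0,1)$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] There is an instance with $n=m=N=1$ such that $\Jopt\le(1-\tau_\alpha^2+\varepsilon)\Jlqr$.
\item[(b)] There are two instances with $n=2$ and $m=N=1$, which differ only in $\Sigma$, such that every $\pi\in\Pi_c$ satisfies
\[
\Jopt\le(1-\tau_\alpha^2+\varepsilon)\sup_{\gamma\in\Gamma}\CVaR_\alpha(Z^{\pi,\gamma})
\]
on at least one of them.
\end{enumerate}
Consequently, for $\alpha\le\alpha_*$, the supremum of the relative saving $1-\Jopt/\Jlqr$ over all instances is $\tau_\alpha^2$.
\end{theorem}
\begin{proof}
Let $\tau:=\tau_\alpha$, $\lambda:=1-\tau$, $\beta:=1-\tau^2$, and
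\[
\sigma^2:=\frac{\alpha\tau^2}{\kappa\lambda^2},\qquad M:=\frac{1-\lambda+\lambda^2}{\lambda^2(1+\lambda)}.
\]
The relation $\alpha\beta=1-2\tau$ gives $\beta(1+\alpha\lambda)=\lambda(1+\lambda)$ and $\beta\kappa=\tau(1+\lambda)$. Therefore,
\begin{equation}\label{eq:betaM}
\frac{\lambda}{1+\alpha\lambda}+\frac{\sigma^2}{\alpha}=\frac{\beta}{1+\lambda}+\frac{\beta\tau}{\lambda^2(1+\lambda)}=\beta M.
\end{equation}
Let $\eta$ equal $\tau/\lambda$ with probability $\alpha$ and $-\alpha\tau/(\kappa\lambda)$ otherwise. It has zero mean and variance $\sigma^2$. Let $\delta>0$.

(a) Take $A=B=Q_f=x=1$, $R=\lambda$, $Q=\delta$, and $\Sigma=\sigma^2$. The cost of an input $u$ is $Z=\delta+\lambda u^2+(1+u+W_0)^2$. The LQR uses $u=-1/(1+\lambda)$. With $W_0=\eta$, \eqref{eq:event} gives
\[
\Jlqr\ge\frac{\lambda}{(1+\lambda)^2}+\Big(\frac{\lambda}{1+\lambda}+\frac\tau\lambda\Big)^2=\frac{\lambda^3+1}{\lambda^2(1+\lambda)^2}=M.
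\]
On the other hand, use a constant input $u$ and take $s=\delta+\lambda u^2$ in \eqref{eq:cvar}. By \eqref{eq:betaM},
\[
\Jopt\le\delta+\min_u\Big(\lambda u^2+\frac{(1+u)^2+\sigma^2}{\alpha}\Big)=\delta+\beta M.
\]
The claim follows for small $\delta$.

(b) Take $A=Q_f=I$, $B=(0,1)^\top$, $x=(1,0)^\top$, $Q=\delta I$, and $R=\delta$. The two covariance bounds are
\[
\Sigma_\pm:=\sigma^2g_\pm g_\pm^\top+\delta I,\qquad g_\pm:=(1,\pm\lambda^{-1/2})^\top.
\]
The cost is $Z=\delta(1+U_0^2)+|(1,U_0)^\top+W_0|^2$. With $W_0=\eta g_\pm$, \eqref{eq:event} gives
\[
\CVaR_\alpha(Z)\ge\lambda^{-2}+E\big(U_0\pm\tau\lambda^{-3/2}\big)^2.
\]
By averaging over the two signs, one of these bounds is at least $\lambda^{-2}+\tau^2\lambda^{-3}=(1+1/\lambda)M$.

It remains to bound $\Jopt$. By symmetry, consider $\Sigma_+$, and use a constant input $u$. The component of $X_1$ orthogonal to $g_+$ has squared mean $(1-\sqrt\lambda\,u)^2/(1+\lambda)$ and variance at most $\delta$. Choose $s$ equal to this squared mean in \eqref{eq:cvar}. For fixed $u$, as $\delta\to0$,
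\[
\Jopt\le\frac{(1-\sqrt\lambda\,u)^2}{1+\lambda}+\frac1\alpha\Big(\frac{(\sqrt\lambda+u)^2}{1+\lambda}+\big(1+\tfrac1\lambda\big)\sigma^2\Big)+O(\sqrt\delta).
\]
The minimum of the main terms over $u$ is $(1+\lambda)/(1+\alpha\lambda)+(1+1/\lambda)\sigma^2/\alpha$, which equals $(1+1/\lambda)\beta M$ by \eqref{eq:betaM}. This proves (b). The final statement combines (a) with Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Relation between $L$ and $\Sigma$]
The controller synthesis in \cite{cl} can involve $\Sigma$ only through the choice of $L$. Let $\alpha\le\alpha_*$. By Theorem~\ref{thm:sharp}(b), the LQR already has the best worst-case approximation ratio among all designs that ignore $\Sigma$, even those that use $\alpha$. A rule for choosing $L$ can therefore improve on this ratio only if it depends on $\Sigma$.
\end{remark}

\section{Extension to Coherent Risk Measures}\label{sec:coherent}
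The factor $4/3$ has a second proof, which treats all tail levels at once. Consider a risk measure of the form
\begin{equation}\label{eq:kusuoka}
\rho(Y)=\sup_{\mu\in\mathcal M}\int_{(0,1]}\CVaR_\alpha(Y)\,\mu(\mathrm d\alpha),
\end{equation}
where $\mathcal M$ is a nonempty set of probability measures on $(0,1]$. This is Kusuoka's representation of law-invariant coherent risk measures \cite{kusuoka}, and we take it as our assumption on $\rho$.

\begin{theorem}[One Policy for All Risk Measures]\label{thm:coherent}
For every instance and every $\rho$ of the form \eqref{eq:kusuoka},
\[
\sup_{\gamma\in\Gamma}\rho(Z^{\LQR,\gamma})\le\frac43\,\sup_{\gamma\in\Gamma}\inf_{\pi\in\Pi_c}\rho(Z^{\pi,\gamma}).
\]
The inequality remains true if $\Gamma$ is restricted on both sides to identically distributed disturbances, to covariance exactly $\Sigma$, or to both. No smaller constant is valid for all $\rho$ and all instances.
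\end{theorem}
\begin{proof}
Fix $\gamma\in\Gamma$ and $\varepsilon\in(0,1)$. We halve the disturbances and move the released covariance into rare shocks. Let $\xi$ and $\tilde\xi$ be independent copies of the normalized disturbance sequence under $\gamma$. Let $\chi_0,\dots,\chi_{N-1}$ be further independent Bernoulli variables with mean $\varepsilon$. Define
\[
\xi'_t:=\tfrac12\xi_t+\chi_t\zeta_t,\qquad \zeta_t:=\sqrt{3/(4\varepsilon)}\;\tilde\xi_t.
\]
Since $\xi_t'$ has the same mean and covariance as $\xi_t$, this defines a strategy $\gamma_\varepsilon\in\Gamma$. The construction preserves both of the stated restrictions.

Run $\pi\in\Pi_c$ under $\gamma_\varepsilon$, so that $z=h+G\xi'+Fe$. We may assume that $E(Z)<\infty$. Let $T$ be the first time at which $\chi_t=1$, with $T:=N$ if there is no such time. The event $\{T=N\}$ has probability $q:=(1-\varepsilon)^N\ge1-N\varepsilon$. On this event, $|z-\frac32h|^2\ge0$ and $F^\top h=0$ give
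\begin{equation}\label{eq:tangent}
Z\ge3h^\top z-\tfrac94|h|^2=\tfrac34\big(|h|^2+2h^\top G\xi\big)=:Y.
\end{equation}

Next, consider the event $\{T=t\}$ with $t<N$. By Lemma~\ref{lem:orth}, $G_t^\top(z-G_t\zeta_t)$ does not involve $e_j$ for $j>t$. Hence, $1_{\{T=t\}}G_t^\top(z-G_t\zeta_t)$ is independent of $\zeta_t$, which has zero mean. It follows that
\[
E(Z1_{\{T=t\}})\ge E\big(|G_t\zeta_t|^21_{\{T=t\}}\big)=\tfrac34(1-\varepsilon)^tE|G_t\xi_t|^2.
\]
Summing over $t$ gives $E(Z1_{\{T<N\}})\ge\frac34q\,E|G\xi|^2$.

Note that $Y$ is independent of $T$ and that $Y+\frac34|G\xi|^2=\frac34Z^{\LQR,\gamma}$. For $s\ge0$, we obtain
\[
E(Z-s)^+\ge q\,E(Y-s)^++\tfrac34q\,E|G\xi|^2-(1-q)s\ge q\,E\big(\tfrac34Z^{\LQR,\gamma}-s\big)^+-N\varepsilon s.
\]
Substituting into \eqref{eq:cvar} and using $q\ge1-N\varepsilon/\alpha$ gives
\[
\CVaR_\alpha(Z^{\pi,\gamma_\varepsilon})\ge\tfrac34\,(1-N\varepsilon/\alpha)^+\CVaR_\alpha(Z^{\LQR,\gamma})\qquad\forall\pi\in\Pi_c,\ \forall\alpha\in(0,1].
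\]
Integrate against $\mu\in\mathcal M$, take the infimum over $\pi$, and let $\varepsilon\downarrow0$ by monotone convergence. Taking suprema over $\mu$ and $\gamma$ proves the inequality. The constant is optimal by Theorem~\ref{thm:sharp}(a), since $\tau_\alpha\to\frac12$ as $\alpha\to0$.
\end{proof}

\begin{remark}[Relation to Selfish Routing]
The completed square in \eqref{eq:tangent} is a form of the inequality $ab\le a^2+b^2/4$. The same inequality underlies the bound of $4/3$ on the price of anarchy for routing with affine latencies \cite{rt,css}.
\end{remark}

\section{Tightness of the Riccati-Like Bound}
By Theorem~\ref{thm:main}, the value iteration exceeds the optimal value by a factor of at most $4/3$. We now show that the passage from $\Jvi$ to $\Jcl$ in \eqref{eq:clbound} can lose much more.

\begin{theorem}[Worst-Case Gap]\label{thm:gap}
Fix $n$, $m$, $N$, and $\alpha\in(0,1)$, and let $k:=\min\{n,N\}$. Over all instances of these sizes,
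\[
k\,(N-2-3\ln N)\;\le\;\sup\frac{\Jcl}{\Jopt}\;\le\;\big(1+\sqrt{Nk}\big)^2.
\]
Thus, the supremum is $(1+o(1))Nk$ as $N\to\infty$, uniformly in $n$, $m$, and $\alpha$. The lower bound uses instances with $B=0$ and $x=0$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Take $L:=d\sum_{t=1}^NP_t$, where $d:=k+\sqrt{k/N}$. Let $\theta_t$ be the largest eigenvalue of $L^{-1}P_t$. Each $\theta_t$ is at most $1/d$, and $\sum_{t=1}^N\theta_t\le\sum_{t=1}^N\tr(L^{-1}P_t)=n/d$. Hence, $\sum_{t=1}^N\theta_t\le k/d<1$. Define
\[
\phi_t:=\Big(1-\sum_{j>t}\theta_j\Big)^{-1}\in\Big[1,\frac d{d-k}\Big],\qquad t=0,\dots,N.
\]
We claim that $P_t^L\le\phi_tP_t$. This holds for $t=N$. If it holds for $t$, then $P_t^L\le\phi_t\theta_tL$, so $L^{-1}\le\phi_t\theta_t(P_t^L)^{-1}$. Therefore,
\[
P_t^L+P_t^LL^{-1}P_t^L\le\phi_t(1+\phi_t\theta_t)P_t\le\frac{\phi_t}{1-\phi_t\theta_t}P_t=\phi_{t-1}P_t.
\]
The formula $x^\top\mathcal R(Y)x=\min_u\big(c(x,u)+(Ax+Bu)^\top Y(Ax+Bu)\big)$ shows that $\mathcal R$ is monotone and that $\mathcal R(\phi Y)\le\phi\mathcal R(Y)$ for $\phi\ge1$. The claim for $t-1$ now follows from \eqref{eq:clrec}. Since $\tr(\Sigma L)=dv$,
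\[
\Jcl\le\Big(\frac d{d-k}+Nd\Big)\Big(|h|^2+\frac v\alpha\Big)=\big(1+\sqrt{Nk}\big)^2\Big(|h|^2+\frac v\alpha\Big).
\]
By Lemma~\ref{lem:shock}, the last factor is at most $\Jopt$.

\emph{Lower bound.} We first construct an orthogonal matrix $A\in\R^{n\times n}$ and unit vectors $f_0,\dots,f_N$ such that
\begin{equation}\label{eq:frame}
Af_{t-1}=f_t,\qquad\sum_{t=1}^Nf_tf_t^\top\le\frac Nk\,I.
\end{equation}
This is the standard harmonic frame construction (e.g., see \cite{gvt}). The cyclic shift on $\R^N$ splits into orthogonal invariant planes and one or two invariant lines, so it has an invariant subspace of dimension $k$. The orthogonal projection onto this subspace commutes with the shift. Its columns are therefore cyclic shifts of one another, and each has squared norm $k/N$. Let $f_t$ be the $t$th column multiplied by $\sqrt{N/k}$, and set $f_0:=f_N$. Identify the subspace with $\R^k\subseteq\R^n$. Let $A$ act as the shift on $\R^k$ and as the identity on its orthogonal complement. Then, \eqref{eq:frame} holds.

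Take $B=0$, $x=0$, $\Sigma=I$, $R=I$, $Q=\delta I$, and $Q_f=f_Nf_N^\top+\delta I$. We have $P_t=f_tf_t^\top+(N-t+1)\delta I$ and $h=0$. By \eqref{eq:chain} and Theorem~\ref{thm:upper},
\begin{equation}\label{eq:smallJ}
\alpha\Jopt\le v,\qquad\text{where } v\to N\text{ as }\delta\to0.
\end{equation}
Fix any $L>0$, and define $a_t:=f_t^\top P_t^Lf_t$, $l_t:=f_t^\top Lf_t$, and $r_t:=1+a_t/l_t$. By \eqref{eq:frame},
\begin{equation}\label{eq:cost}
\sum_{t=1}^N\tr(P_t^L+L)\ge a_1+N\tr(L)\ge a_1+k\bar l,\qquad\bar l:=\sum_{t=1}^Nl_t.
\end{equation}
The Cauchy--Schwarz inequality gives $f_t^\top P_t^LL^{-1}P_t^Lf_t\ge a_t^2/l_t$. Hence, \eqref{eq:clrec} implies that $a_{t-1}\ge r_ta_t$, or equivalently, $1/a_{t-1}\le1/a_t-1/(l_tr_t)$. Since $a_N\ge1$, telescoping yields
\begin{equation}\label{eq:tele}
\sum_{t=2}^N\ln r_t\le\ln a_1,\qquad\sum_{t=1}^N\frac1{l_tr_t}\le1.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:tele}, and $r^{-1/2}\ge1-\frac12\ln r$,
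\[
\bar l^{\,1/2}\ge\sum_{t=2}^Nr_t^{-1/2}\ge N-1-\tfrac12\ln a_1.
\]
If $a_1\le N^3$, then $\bar l\ge2N\bar l^{\,1/2}-N^2\ge N(N-2-3\ln N)$. Otherwise, $a_1>kN^2$. In both cases, \eqref{eq:cost} is at least $kN(N-2-3\ln N)$. Since $L$ is arbitrary, the same lower bound holds for $\alpha\Jcl$. Dividing by the bound in \eqref{eq:smallJ} and letting $\delta\to0$ completes the proof.
\end{proof}

\begin{remark}[Time-Varying $L$]\label{rem:tv}
The induction in \cite[Th.~3]{cl} permits a different matrix $L_t$ at each step. With this freedom, the worst-case ratio lies between $N$ and $N+1$. For the upper bound, take $L_t:=tP_t^L$. Induction on \eqref{eq:clrec} gives $P_t^L\le\frac{N+1}{t+1}P_t$, so the bound is at most $(N+1)(|h|^2+v/\alpha)$. For the lower bound, use the instance above with $l_t:=f_t^\top L_tf_t$. The second inequality in \eqref{eq:tele} still holds, and it gives $\sum_t\tr(P_t^L+L_t)\ge\sum_tl_tr_t\ge N^2$. Thus, the factor $\min\{n,N\}$ comes from holding $L$ constant, while the factor $N$ persists under any tuning.
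\end{remark}

\section{Numerical Illustration}
Table~\ref{tab} evaluates the exact constants from Theorems~\ref{thm:main} and~\ref{thm:sharp} at common tail levels.

\begin{table}[h]
\centering
\caption{Suprema over all instances}\label{tab}
\begin{tabular}{c|ccccc}
$\alpha$ & $\to0$ & $0.01$ & $0.05$ & $0.10$ & $0.25$\\\hline
Relative saving $\tau_\alpha^2$ & $25\%$ & $24.6\%$ & $23.1\%$ & $21.2\%$ & $15.6\%$\\
Ratio $\Jlqr/\Jopt$ & $4/3$ & $1.327$ & $1.301$ & $1.269$ & $1.184$
\end{tabular}
\end{table}

The bounds can be much closer on a given instance. Consider the scalar example in \cite{cl}, where $A=B=R=Q_f=\Sigma=x=1$, $Q=10^{-3}$, $N=4$, and $\alpha=0.05$. The LQR recursion gives $|h|^2\approx0.2022$, $v\approx2.0876$, and $|G^\top h|\approx0.4003$. From \eqref{eq:Jup}, $\Jup\le|h|^2+v/\alpha+2\sqrt{\kappa/\alpha}\,|G^\top h|$. Together with Lemma~\ref{lem:shock}, this gives
\[
41.9\le\Jopt\le\Jlqr\le45.5,
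\]
so no policy saves more than $8\%$ of the worst-case CVaR. In comparison, $\Jcl\ge N/\alpha=80$, because $P_t^L+L\ge1$ for all $t$ and $L$. This inequality is clear if $L\ge1$ or $t=N$. If $L<1$ and it holds at time $t$, then \eqref{eq:clrec} gives $1/P^L_{t-1}\le1+L/(P_t^L(P_t^L+L))\le1/(1-L)$, so it holds at time $t-1$.

\section{Concluding Remarks}
In the CVaR-LQ problem of \cite{cl}, the bound can be improved far more than the LQR can. The Riccati-like bound may be too large by a factor of order $N\min\{n,N\}$, whereas $\Jup$ and the LQR are always within a factor $4/3$ of optimal.

These statements compare worst cases over the moment ambiguity set, which permits rare and very large shocks. They do not limit the benefit of risk aversion under one fixed distribution, such as the Gaussian distribution simulated in \cite{cl}. They also do not cover bounded disturbances, constraints, or partial observations.

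The exact supremum of the saving for $\alpha>\alpha_*$ remains open. Since $\alpha\Jup\le|h|^2+v\le\Jlo$, our results place it between $\tau_\alpha^2$ and $\min\{\tau_*^2,1-\alpha\}$, where $\tau_*^2<0.146$.

\end{document}
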